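# How far is a lifted nonlinear model from a linear Gaussian one?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thrampoulidis and Rawat (2017) estimate $x_0\in\mathbb R^n$ from data $y_i=f(a_i^Tx_0)$ by constrained least squares on the lifted regressors $a_ia_i^T-I$. The lifted model has the second moments of a linear model with a dense Gaussian design. We ask how much the two can differ under the worst convex constraint. Measured in Gaussian width, the lifted design costs at most order $\sqrt n$ and saves at most order $\sqrt n\log n$, and both orders are attained. Hence every convex cone of statistical dimension much larger than $n\log^2n$ has the Gaussian phase transition, and this condition cannot be weakened. We deduce an error bound that holds down to the transition and a formula for the optimal residual. We also find the exact amount by which the trace constraint can be over-tuned: for $n\log^2n\ll m\ll n^2$ samples, all solutions are consistent up to a budget $\frac\tau2\sqrt{m/n}$ and no further, where $\tau$ is the effective noise level of $f$.

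## 1 Introduction

Let $x_0\in\mathbb R^n$ be an unknown unit vector. We observe
$$y_i=f_i(a_i^Tx_0),\qquad i=1,\dots,m,$$
where the $a_i\sim N(0,I)$ are independent and the $f_i$ are independent copies of a possibly random link $f$. Write $X_0=x_0x_0^T$ and $\mathcal A(X)_i=a_i^TXa_i-\operatorname{tr}X$. The lifted estimator of Thrampoulidis and Rawat [TR] is
$$\hat X\in\arg\min_{X\in\mathcal K}\|y-\mathcal A(X)\|, \tag{1}$$
where $\mathcal K$ is a convex set of symmetric matrices. They take
$$\mathcal K_0=\{X\succeq0:\operatorname{tr}X\le\tilde\mu\},$$
intersected with a set that encodes prior structure. For $\gamma\sim N(0,1)$ put
$$\mu=\tfrac12\mathbb E[(\gamma^2-1)f(\gamma)],\qquad \tau^2=\mathbb E\big(f(\gamma)-\mu(\gamma^2-1)\big)^2 .$$
Then $y_i=\mathcal A(\mu X_0)_i+\tau\eta_i$, where
$$\mathbb E\eta_i^2=1,\qquad \mathbb E[\eta_i(a_ia_i^T-I)]=0,\qquad \mathbb E\,\mathcal A(V)_i^2=2\|V\|_F^2. \tag{2}$$
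These are the second moments of the linear model
$$y_i=\sqrt2\,\langle G_i,\mu X_0\rangle+\tau g_i, \tag{3}$$
with independent standard Gaussian symmetric matrices $G_i$ and scalars $g_i$.

### 1.1 Prior art

Model (3) is understood for every convex constraint. A convex cone of Gaussian width $\omega$ stops meeting the kernel of the design at $\sqrt m=\omega+O(1)$ [Go, ALMT]. For the unlifted Lasso, a nonlinear link leaves this picture intact. The Gaussian width controls the error [PV], and the asymptotic error equals that of the matching linear model [TAH].

The guarantees for (1) in [TR] involve two further quantities, an empirical width and Talagrand's $\gamma_1$-functional. They also lose constant factors in the sample size.

**Is the gap real?** The matrix $a_ia_i^T-I$ has about $n^2/2$ coordinates but is built from only $n$ random numbers. Its low-rank marginals are not Gaussian, and the noise $\eta_i$ may be a function of it. *By how much can a convex constraint, chosen to exploit all this, separate the lifted model from (3)?*

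### 1.2 Our contribution

Let $\mathcal C$ be any closed convex cone of symmetric matrices, with width $\omega$. Let $N$ be the first $m$ for which $\mathcal C\cap\ker\mathcal A=\{0\}$. We prove that, with probability $1-O(1/n)$,
$$\omega-C\sqrt n\log n\ \le\ \sqrt N\ \le\ \omega+C\sqrt n . \tag{4}$$
Explicit cones attain each correction up to a constant, so the asymmetry is real.

The same corrections apply in the presence of the link. They give the optimal value of (1) for any compact convex $\mathcal K$. They also give an error bound whose only geometric parameter is the Gaussian width, valid from $m=(1+o(1))\omega^2$ when $\omega^2\gg n$. For $\mathcal K=\mathcal K_0$ they give the exact tolerance of the method to over-estimating $\mu$.

**Remark 1 (Method).** We never compare the marginals of the design with Gaussian ones. We intersect the cone with one sample's hyperplane at a time. Outside a rare event, each sample lowers the current statistical dimension $\delta$ by $1+O(\sqrt{n/\delta})$ on average. This holds for all cones, so it can be iterated.

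### 1.3 Relevant literature and outlook

Oymak and Tropp [OT] proved universality of conic phase transitions for designs with independent entries. Abbasi, Salehi and Hassibi [ASH] state an asymptotic universality theorem for separable penalties and apply it to quadratic measurements. Proposition 2.1 shows that no such statement can cover all cones when $m\asymp n$.

The closest results concern ellipsoid fitting, which corresponds to the positive semidefinite cone at $m\asymp n^2$. Bandeira and Maillard [BM] found the threshold $n^2/4$ for approximate fitting. The exact problem was settled in [MW, CPTX, KS]. Koehler and Sohn [KS] also prove universality of the optimal squared loss, by a Lindeberg argument with self-concordant barriers, and they allow non-Gaussian vectors. Nguyen, Lu and Sen [NLS] prove universality of message passing with spectral denoisers. Our results need Gaussian $a_i$, but they are non-asymptotic, hold for every convex set, and identify where Gaussian behavior ends.

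Studying the response to one new sample is the idea of the leave-one-out method [EK]. Stein-type identities for conic projections appear in [GNP]. The symmetry argument in Lemma 3.3 is of the kind used in [MP, ASY], and the noise decomposition in Appendix A.3 is from [TR].

We do not determine the limiting Frobenius error for general $\mathcal K$. Nor do we show that the corrections in (4) are attained by cones with $\omega\gg\sqrt n\log n$.

**Notation.** $\mathbb S_n$, with $n\ge2$, is the space of symmetric matrices with the trace inner product. We write $\|\cdot\|$ for Euclidean norms, and $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The sub-exponential norm is $\|\cdot\|_{\psi_1}$. The letter $G$ denotes a standard Gaussian vector of the ambient space, independent of the data.

**Organization.** Section 2 states the results. Section 3 proves a general kinematic formula from a one-sample estimate. The appendices contain the remaining proofs.

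## 2 Sharp thresholds for nonlinear measurements

### 2.1 An example: An over-tuned trace constraint

Since $f$ is unknown, so is the ideal budget $\tilde\mu=\mu$. A user can respond by choosing $\tilde\mu$ generously. The next theorem says how generously.

**Theorem 2.1 (Over-tuning).** *Fix a link with $\mu,\tau>0$ and $f(\gamma)$ sub-exponential. Let $n\to\infty$ with $n\log^2n\ll m\ll n^2$. Solve (1) over $\mathcal K_0$, where $\tilde\mu\ge\mu$ and $\tilde\mu\sqrt{n/m}\to\kappa\in[0,\infty)$. Then, in probability,*
$$\frac{\|y-\mathcal A(\hat X)\|}{\sqrt m}\to(\tau-2\kappa)_+,\qquad \max_{\hat X}\|\hat X-\mu X_0\|_{op}\to\sqrt{\big(2\kappa^2-\tau^2/2\big)_+},$$
*where the maximum is over all minimizers.*

Thus all minimizers are consistent in operator norm if and only if $\kappa\le\tau/2$. In that case the Davis–Kahan theorem shows that their leading eigenvectors converge to $\pm x_0$.

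At any fixed scale, the local Gaussian width of $\mathcal K_0-\mu X_0$ has order $\kappa\sqrt m$. Bounds based on local widths, such as [TR, Thm. 3.2], therefore do not tend to zero for any $\kappa>0$.

### 2.2 General results

#### 2.2.1 Geometric parameters

The Gaussian width of a bounded set $T$ is $w(T)=\mathbb E\sup_{V\in T}\langle G,V\rangle$. For a closed convex cone $\mathcal C$ with projection $\Pi_{\mathcal C}$, the statistical dimension is $\delta(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}G\|^2$. We set $\omega(\mathcal C)=\sqrt{\delta(\mathcal C)}$. If $T\neq\emptyset$ is the set of unit vectors of $\mathcal C$, then [ALMT, Prop. 10.2]
$$w(T)^2\le\delta(\mathcal C)\le w(T)^2+1. \tag{5}$$

For a nonempty compact convex $\mathcal K\subset\mathbb S_n$ and $r\ge0$, define
$$\Omega_{\mathcal K}(r)=\mathbb E\sup_{V\in\mathcal K-\mu X_0}\frac{\sqrt2\,\langle G,V\rangle+r}{\sqrt{\tau^2+2\|V\|_F^2}} .$$

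#### 2.2.2 Model parameters

We assume $\tau>0$ and $\|\eta_i\|_{\psi_1}\le K$. This covers $f(x)=x^2$, $f(x)=|x|$, nonzero bounded quantizers and Poisson intensities. Constants $c,C>0$ depend only on $K$ and may change from line to line. They are absolute in statements that do not involve the link.

#### 2.2.3 Main results

**Theorem 2.2 (Sample complexity).** *Let $\mathcal C\subset\mathbb S_n$ be a closed convex cone, let $\omega=\omega(\mathcal C)$, and let $t\ge1$.*

*(a) If $m\ge\omega^2+C\omega(\sqrt n+t)+Ct^2$, then $\mathcal C\cap\ker\mathcal A=\{0\}$ with probability at least $1-2e^{-t^2}$.*

*(b) If $m\le\omega^2-C\omega\sqrt n-Cn\log^2n$, then $\mathcal C\cap\ker\mathcal A\ne\{0\}$ with probability at least $1-C/n$.*

**Proposition 2.1 (Sharpness).** *Let $n$ be large. Each statement about the kernel below holds with probability at least $0.99$.*

*(a) For $n^{-1/2}\le\alpha\le1$, the cone $\{\operatorname{diag}(s,Y):\|Y\|_*\le\alpha s\}$ has $\omega\le C\alpha\sqrt n$. It meets $\ker\mathcal A$ nontrivially when $m\le c\alpha n$.*

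*(b) The cone $\{\operatorname{diag}(s,Y):\|Y\|_{op}\le\frac{\log n}{10n}s\}$ has $\omega^2\ge cn\log^2n$. It meets $\ker\mathcal A$ only at $0$ when $m\ge n^{1/4}$.*

Part (a), with $\alpha$ a small constant, attains the upper correction in (4). Part (b) attains the lower one.

**Theorem 2.3 (Error).** *Let $\mathcal K$ be closed and convex with $\mu X_0\in\mathcal K$. Let $\mathcal C\neq\{0\}$ be its closed tangent cone at $\mu X_0$, and let $\omega=\omega(\mathcal C)$. If $m\ge\omega^2+C\omega\sqrt n$, then with probability at least $0.99$ every solution of (1) satisfies*
$$\|\hat X-\mu X_0\|_F\le C\tau\Big(1+\sqrt{\tfrac nm}\,\log m\Big)\frac{\omega}{\sqrt m-\omega}.$$

For particular cones with $\omega\ll\sqrt n$, specialized bounds such as [TR, Thm. 2.1] need fewer samples. By Proposition 2.1(a), a bound in terms of $\omega$ and $n$ alone cannot.

**Theorem 2.4 (Residual).** *Let $\mathcal K$ be nonempty, compact and convex; it need not contain $\mu X_0$. Let $r_*$ be the optimal value of (1), and let $r\ge0$ and $t\ge1$.*

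*(a) If $\sqrt m\ge\Omega_{\mathcal K}(r)+C(\sqrt n+t)$, then $r_*>r$ with probability at least $1-2e^{-t^2}$.*

*(b) If $\sqrt m\le\Omega_{\mathcal K}(r)-C\sqrt n\log n$, then $r_*\le r$ with probability at least $1-C/n$.*

The case $r=0$ locates the threshold for exact interpolation of the data.

## 3 Technical results and proofs

### 3.1 A general kinematic formula

We add one coordinate for the link and $p\ge0$ Gaussian coordinates, which will act as slack variables. Let $\mathbb H=\mathbb S_n\oplus\mathbb R^p\oplus\mathbb R$ and
$$W=\Big(\frac{aa^T-I}{\sqrt2},\,z,\,\eta\Big),\qquad W_0=\Big(\frac{aa^T-I}{\sqrt2},\,z,\,0\Big).$$
Here $(a,\eta)$ satisfies (2), $\|\eta\|_{\psi_1}\le K$, and $z\sim N(0,I_p)$ is independent of $(a,\eta)$. For all $V\in\mathbb H$,
$$\mathbb E\langle W,V\rangle^2=\|V\|^2,\qquad\|\langle W,V\rangle\|_{\psi_1}\le C\|V\|. \tag{6}$$
Let $W_1,W_2,\dots$ be independent copies of $W$. For a cone $\mathcal C\subset\mathbb H$ put $\mathcal C_k=\mathcal C\cap W_1^\perp\cap\dots\cap W_k^\perp$.

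**Theorem 3.1.** *Theorem 2.2 holds for every closed convex cone $\mathcal C\subset\mathbb H$, with $\mathcal C_m$ in place of $\mathcal C\cap\ker\mathcal A$. The constants do not depend on $p$.*

Theorem 2.2 is the case $p=0$, $\eta\equiv1$, applied to $\mathcal C\times\{0\}$.

### 3.2 Proof of Theorem 3.1

Write $\delta=\delta(\mathcal C)$ and $\Pi=\Pi_{\mathcal C}$. The key estimate says that the projection responds linearly to one lifted sample. It is valid while the spike $uaa^T$ is smaller in operator norm than the matrix block of $G$.

**Lemma 3.1 (Linear response).** *There is $c_0>0$ such that, if $\delta\ge n$ and $0<|u|\le c_0/\sqrt n$, then*
$$R(u):=u^{-1}\langle\Pi(G+uW_0)-\Pi G,\,W_0\rangle$$
*satisfies $\|R(u)-\delta\|_{L^2}\le C(\sqrt{n\delta}+|u|\sqrt n\,\delta)$.*

**Proposition 3.1 (One sample).** *There is $C_1$ such that the following holds when $\delta\ge C_1n$. Put*
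$$\epsilon=\sqrt{n/\delta},\qquad d=\delta(\mathcal C)-\delta(\mathcal C\cap W^\perp)\ge0,\qquad \bar d=\min(d,\epsilon^{-2}).$$
*Then*
$$\mathbb P(d>s^2)\le Ce^{-cs}\quad(0\le s\le1/\epsilon),\qquad|\mathbb E\bar d-1|\le C\epsilon .$$
*In particular $\mathbb E\bar d^2\le C$.*

Both are proved in Appendix B. Cones of small dimension are handled by the next lemma, proved in Section 3.3.

**Lemma 3.2 (Small sets).** *Let $T$ be a set of unit vectors in $\mathbb H$, let $w=w(T)$, and let $t\ge1$. If $m\ge C(w^2+w\sqrt n+t^2)$, then*
$$\inf_{V\in T}\sum_{i\le m}\langle W_i,V\rangle^2\ge cm$$
*with probability at least $1-e^{-t^2}$.*

Put $\delta_k=\delta(\mathcal C_k)$, $d_k=\delta_k-\delta_{k+1}$ and $\bar d_k=\min(d_k,\delta_k/n)$. Let $\mathbb E_k$ denote expectation given $W_1,\dots,W_k$.

*Part (a).* If $\delta<C_1n$, apply Lemma 3.2 and (5). Otherwise let $\sigma$ be the first $k$ with $\delta_k<C_1n$, and set $\varphi(x)=x+A\sqrt{nx}$. By concavity, for $k<\sigma$,
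$$\varphi(\delta_k)-\varphi(\delta_{k+1})\ge\xi_k:=\varphi'(\delta_k)\,\bar d_k\ge0.$$
Put $\xi_k=1$ for $k\ge\sigma$. Choose $A$ large, and then enlarge $C_1$ if necessary. Proposition 3.1 then gives $\mathbb E_k\xi_k\ge1$ and $\mathbb E_k\xi_k^2\le C$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb E_ke^{-\lambda\xi_k}\le e^{-\lambda+C\lambda^2}$ for all $\lambda\ge0$. On $\{\sigma\ge j\}$ we have $\sum_{k<j}\xi_k\le\varphi(\delta)$. Chernoff's bound therefore gives, for $j>\varphi(\delta)$,
$$\mathbb P(\sigma\ge j)\le\exp\big(-c(j-\varphi(\delta))^2/j\big)\le\exp\big(-c(\sqrt j-\sqrt{\varphi(\delta)})^2\big).$$
This is at most $e^{-t^2}$ for some $j\le\omega^2+C\omega(\sqrt n+t)+Ct^2$.

On the complementary event $\delta_j<C_1n$. By Lemma 3.2, a further $C(n+t^2)$ samples reduce $\mathcal C_j$ to $\{0\}$, except with probability $e^{-t^2}$. Since $n\le\omega\sqrt n$, this proves (a).

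*Part (b).* Put $b=\delta-m$. If the constant in the hypothesis is large, then $b/\sqrt{n\delta}$ and $b/(n\log^2\delta)$ exceed any prescribed constant. For the second ratio, use $b\ge Cn\log^2n$ when $\delta\le n^2$, and $b/n\ge C\delta^{1/4}$ otherwise.

Now let $\sigma$ be the first $k$ with $\delta_k<(\delta-k)/2$. For $k<\sigma\wedge m$ we have $\delta_k\ge b/2\ge C_1n$, so Proposition 3.1 applies. It has three consequences.

- The probability that $d_k\ne\bar d_k$ for some $k<\sigma\wedge m$ is at most $Cm\,e^{-c\sqrt{b/n}}\le C/n$.
- For $j\le\sigma\wedge m$,
$$\sum_{k<j}\mathbb E_k\bar d_k\le j+C\sum_{k<j}\sqrt{n/(\delta-k)}\le j+b/4 .$$
- By Doob's inequality, $\sum_{k<j}(\bar d_k-\mathbb E_k\bar d_k)\le b/4$ for all $j\le\sigma\wedge m$, except with probability $Cm/b^2\le C/n$.

Outside the two exceptional events, $\delta_j\ge\delta-j-b/2\ge(\delta-j)/2$ for all $j\le\sigma\wedge m$. Hence $\sigma>m$ and $\delta_m>0$. ∎

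### 3.3 Controlling the weighted empirical width

**Lemma 3.3.** *For bounded $T\subset\mathbb S_n$ and $q\in\mathbb R^m$,*
$$\mathbb E\sup_{V\in T}\Big\langle\sum_iq_i(a_ia_i^T-I),V\Big\rangle\le C\big(\|q\|+\sqrt n\,\|q\|_\infty\big)\,w(T).$$

*Proof.* Let $h(M)=\sup_{V\in T}\langle M,V\rangle$, defined for all $n\times n$ matrices. By Jensen's inequality we may replace each $I$ by an independent copy $a_i'a_i'^T$. Put $g_i=(a_i+a_i')/\sqrt2$ and $g_i'=(a_i-a_i')/\sqrt2$. The left side is then at most $2\,\mathbb Eh(Y)$, where $Y=\sum_iq_ig_ig_i'^T$.

For independent Haar orthogonal matrices $O,O'$, let $H(s)=\mathbb Eh(O\operatorname{diag}(s)O')$. This function is convex, positively homogeneous, and invariant under permutations and sign changes. So for $s\ge0$,
$$\Big(\frac1n\sum_js_j\Big)H(\mathbf 1)\le H(s)\le\|s\|_\infty H(\mathbf 1).$$
Let $\Gamma$ be an $n\times n$ matrix of independent standard Gaussians. The laws of $Y$ and $\Gamma$ are invariant under left and right rotations. Applying the display to their singular values gives
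$$\mathbb Eh(Y)\le H(\mathbf 1)\,\mathbb E\|Y\|_{op},\qquad w(T)=\mathbb Eh(\Gamma)\ge c\sqrt n\,H(\mathbf 1).$$
Finally, $Y$ has the law of $(\sum_iq_i^2g_ig_i^T)^{1/2}\Gamma$. Chevet's inequality bounds the expected operator norm of the first factor by $\|q\|+\sqrt n\|q\|_\infty$, and $\mathbb E\|\Gamma\|_{op}\le2\sqrt n$. ∎

*Proof of Lemma 3.2.* Mendelson's small-ball bound ([Me]; see [Tr, Prop. 5.1]) states that, for $\xi,s>0$ and with probability at least $1-e^{-s^2/2}$,
$$\inf_{T}\Big(\sum_i\langle W_i,V\rangle^2\Big)^{1/2}\ge\xi\sqrt m\,\inf_T\mathbb P(|\langle W,V\rangle|\ge2\xi)-2\,\mathbb E\sup_T\Big\langle\frac1{\sqrt m}\sum_i\varepsilon_iW_i,V\Big\rangle-\xi s .$$
Here the $\varepsilon_i$ are independent signs. Take $\xi=1/4$. By (6) and the Paley–Zygmund inequality, the probability on the right is at least $c$.

Split the supremum over the three blocks of $\mathbb H$. Orthogonal projections do not increase Gaussian width. The blocks therefore contribute at most $C(1+\sqrt{n/m})w$ (by Lemma 3.3), $w$, and $1$. Now take $s=\sqrt2\,t$. ∎

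## Appendix A: Proofs for Section 2

Below, $Z$ denotes the matrix whose rows are the auxiliary vectors $z_i\in\mathbb R^p$. These are drawn independently of the data.

### A.1 Proof of Theorem 2.4

Consider the closed convex cone
$$\mathcal C^{(p)}=\big\{\lambda(\sqrt2\,V,\,v,\,-\tau):\ \lambda\ge0,\ V\in\mathcal K-\mu X_0,\ \|v\|\le r/\sqrt p\big\}.$$
With $X=\mu X_0+V$ we have
$$\langle W_i,(\sqrt2V,v,-\tau)\rangle=(\mathcal A(X)-y+Zv)_i .$$
So $\mathcal C^{(p)}_m\ne\{0\}$ exactly when some $X\in\mathcal K$ has its residual vector in the ellipsoid $\{Zv:\|v\|\le r/\sqrt p\}$. As $p\to\infty$ with $m,n$ fixed, $ZZ^T/p\to I_m$ almost surely. The ellipsoid thus converges to the ball of radius $r$.

The unit vectors of $\mathcal C^{(p)}$ have Gaussian width
$$\mathbb E\sup_{V,v}\frac{\sqrt2\langle G,V\rangle+\langle g,v\rangle-\tau g_0}{\sqrt{2\|V\|_F^2+\|v\|^2+\tau^2}},$$
where $g\in\mathbb R^p$ and $g_0\in\mathbb R$ are standard Gaussian. Here $\|v\|\to0$ uniformly, and $\sup_v\langle g,v\rangle=r\|g\|/\sqrt p\to r$ in $L^1$. The term in $g_0$ changes the expectation by at most $1$. By (5), $|\omega(\mathcal C^{(p)})-\Omega_{\mathcal K}(r)|\le3$ for all large $p$.

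For part (b), apply Theorem 3.1(b) and let $p\to\infty$. For part (a), apply Theorem 3.1(a) in the same way with $r+\tau$ in place of $r$, using $\Omega_{\mathcal K}(r+\tau)\le\Omega_{\mathcal K}(r)+1$. ∎

### A.2 Proof of Theorem 2.1

For fixed $x,\rho\ge0$ put $\tau_x=\sqrt{\tau^2+2x^2}$. Let $E(x,\rho)$ be the event that some $X\in\mathcal K_0$ satisfies
$$\|X-\mu X_0\|_{op}\ge x\quad\text{and}\quad\|y-\mathcal A(X)\|\le\rho\sqrt m .$$

*Claim 1: if $\rho+2\kappa<\tau_x$, then $\mathbb P(E(x,\rho))\to0$.*

Choose $\theta\in(0,1)$ with $\rho+2\kappa<\tau_{\theta x}$. There is a net of $e^{O(n)}$ unit vectors $v$ such that $\max_v|v^TVv|\ge\theta\|V\|_{op}$ for all $V\in\mathbb S_n$. It therefore suffices to treat the compact convex sets
$$\{X\in\mathcal K_0:\ \pm v^T(X-\mu X_0)v\ge\theta x\}.$$
On each of them the denominator in $\Omega(\rho\sqrt m)$ is at least $\tau_{\theta x}$. The numerator is at most
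$$\sqrt2\,\tilde\mu\|G\|_{op}+\sqrt2\,\mu|x_0^TGx_0|+\rho\sqrt m .$$
Since $\mathbb E\|G\|_{op}\sim\sqrt{2n}$, this has mean $(2\kappa+\rho+o(1))\sqrt m$. Theorem 2.4(a) thus applies to every nonempty piece with $t\asymp\sqrt m$. As $n\ll m$, a union bound proves the claim.

*Claim 2: if $\rho+2\kappa>\tau_x$, and either $x=0$ or $\kappa>0$, then $\mathbb P(E(x,\rho))\to1$.*

For large $n$ we have $s:=\tilde\mu-\mu-x\ge0$. Consider the convex subset
$$\{(\mu+x)X_0+Y:\ Y\succeq0,\ Yx_0=0,\ \operatorname{tr}Y=s\}\subset\mathcal K_0 .$$
All its points have operator-norm error at least $x$.

Let $k=\lceil\sqrt m\,\rceil$, so that $m/n\ll k\ll n$. Take $Y=sP/k$, where $P$ projects onto the top $k$ eigenvectors of $G$ compressed to $x_0^\perp$. Then $\|Y\|_F^2=s^2/k\to0$. The semicircle law gives $\mathbb E\langle G,Y\rangle=(1-o(1))s\sqrt{2n}$. For this subset, therefore,
$$\Omega(\rho\sqrt m)\ge(2\kappa+\rho-o(1))\sqrt m/\tau_x .$$
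Theorem 2.4(b) applies because $\sqrt n\log n\ll\sqrt m$.

*Conclusion.* With $x=0$, the two claims show that $r_*/\sqrt m\to\rho_*=(\tau-2\kappa)_+$. Let $x_*=\sqrt{(2\kappa^2-\tau^2/2)_+}$, so that $\rho_*+2\kappa=\tau_{x_*}$. For $x>x_*$, Claim 1 with $\rho$ slightly above $\rho_*$ excludes minimizers of error at least $x$. For $0<x<x_*$, Claim 2 with $\rho=0$ produces one. ∎

### A.3 Proof of Theorem 2.3

Constants are chosen so that each probabilistic step below fails with probability at most $0.001$. Note that $\omega^2\ge1/2$, since $\mathcal C$ contains a ray. Let $\boldsymbol\eta=(\eta_1,\dots,\eta_m)$. The error $\hat V=\hat X-\mu X_0$ lies in $\mathcal C$, and optimality gives
$$\|\mathcal A\hat V\|^2\le2\tau\langle\boldsymbol\eta,\mathcal A\hat V\rangle. \tag{7}$$
Fix $C_2$ so that Lemma 3.2 applies to the unit vectors of $\mathcal C$ when $m\ge C_2(\omega^2+\omega\sqrt n)$. Take the constant in the theorem much larger than $C_2$.

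**Case 1: $m\ge C_2(\omega^2+\omega\sqrt n)$.** By (7) and Lemma 3.2,
$$\|\hat V\|_F\le C\tau\,\Xi/m,\qquad \Xi:=\sup\{\langle\boldsymbol\eta,\mathcal AV\rangle:V\in\mathcal C,\ \|V\|_F\le1\}.$$
Write $a_i=\gamma_ix_0+a_{i\perp}$ and $P^\perp=I-X_0$. Then
$$a_ia_i^T-I=(\gamma_i^2-1)X_0+\gamma_i(x_0a_{i\perp}^T+a_{i\perp}x_0^T)+(a_{i\perp}a_{i\perp}^T-P^\perp),$$
and $a_{i\perp}$ is independent of $(\gamma_i,\eta_i)$. We bound the contribution of each term to $\mathbb E\Xi$.

- The first contributes at most $C\sqrt m$, because $\eta_i(\gamma_i^2-1)$ is centered.
- Given all $(\gamma_i,\eta_i)$, the weighted sum of the second terms is distributed as $(2\sum_i\eta_i^2\gamma_i^2)^{1/2}$ times an orthogonal projection of $G$. It contributes at most $C\sqrt m\,\omega$.
- For the third, apply Lemma 3.3 on $x_0^\perp$ with $q=\boldsymbol\eta$. Since $\mathbb E\|\boldsymbol\eta\|_\infty\le C\log m$, it contributes at most $C(\sqrt m+\sqrt n\log m)\omega$.

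Markov's inequality finishes this case.

**Case 2: otherwise.** The hypothesis now forces $m\le2C_2\omega^2$. It also makes $b:=m-\omega^2$ a large multiple of both $\omega\sqrt n$ and $n$. By (7), $\|\mathcal A\hat V\|\le2\tau\|\boldsymbol\eta\|\le C\tau\omega$. Since $b/\omega\ge\sqrt m-\omega$, it suffices to prove
$$\|\mathcal AV\|\ge c\,b/\omega\quad\text{for all unit }V\in\mathcal C. \tag{8}$$

Let $\mathcal A_2$ consist of the last $\lfloor b/4\rfloor$ samples and $\mathcal A_1$ of the rest. Put $\theta=\sqrt b/(2\omega)\le C$ and $p=4m$. Draw an independent standard Gaussian $G'\in\mathbb S_n$, and define the closed convex cone
$$\tilde{\mathcal C}=\{(V,v,0):V\in\mathcal C,\ \sqrt p\,\|v\|\le\theta\langle G',V\rangle\}.$$
On this cone, $\langle G,V\rangle+\langle g,v\rangle\le\langle G+\theta\|g\|G'/\sqrt p,\,V\rangle$. Therefore
$$\omega(\tilde{\mathcal C})\le\psi(G'):=\Big(\mathbb E_{G,g}\big\|\Pi_{\mathcal C}(G+\theta\|g\|G'/\sqrt p)\big\|^2\Big)^{1/2}.$$
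The function $\psi$ is $\theta$-Lipschitz, and $\mathbb E\psi^2=(1+\theta^2)\omega^2=\omega^2+b/4$. Gaussian concentration gives $\psi^2\le\omega^2+b/2$. Since $\mathcal A_1$ has at least $\omega^2+3b/4$ rows, Theorem 3.1(a) shows that these samples reduce $\tilde{\mathcal C}$ to $\{0\}$.

The corresponding matrix $Z$ has smallest singular value at least $\sqrt p/4$. So $Zv=-\mathcal A_1V/\sqrt2$ has a solution with $\sqrt p\|v\|\le3\|\mathcal A_1V\|$. For nonzero $V\in\mathcal C$, the vector $(V,v,0)$ cannot lie in $\tilde{\mathcal C}$. Hence
$$\langle G',V\rangle\le3\|\mathcal A_1V\|/\theta\qquad\text{for all }V\in\mathcal C. \tag{9}$$

For a small constant $c_2$, let $T$ be the set of unit $V\in\mathcal C$ with $\|\mathcal A_1V\|\le c_2\theta\sqrt b$. Outside $T$, (8) holds because $\theta\sqrt b=b/(2\omega)$.

The set $T$ is independent of $G'$. If it is nonempty, (9) and Gaussian concentration give $w(T)\le3c_2\sqrt b+4$. It is also independent of $\mathcal A_2$. Lemma 3.2 therefore yields $\|\mathcal A_2V\|\ge c\sqrt b\ge c'b/\omega$ on $T$. This proves (8). ∎

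### A.4 Proof of Proposition 2.1

Write $a_i=(\gamma_i,b_i)\in\mathbb R\times\mathbb R^{n-1}$.

(a) For unit $V$ in the cone, $\langle G,V\rangle\le|G_{11}|+\alpha\|G\|_{op}$. This bounds $\omega$.

Let $m\le n/4$. With probability $1-e^{-cn}$, the matrix with rows $b_i^T$ has smallest singular value at least $c\sqrt n$. The columns $b_j^*$ of its pseudoinverse then satisfy $\langle b_i,b_j^*\rangle=\mathbf 1_{i=j}$ and $\|b_j^*\|^2\le C/n$. Take a unit vector $v$ orthogonal to all $b_i$, and set
$$Y=-\sum_j(\gamma_j^2-1)\big(b_j^*b_j^{*T}-\|b_j^*\|^2vv^T\big).$$
Then $\operatorname{tr}Y=0$ and $b_i^TYb_i=1-\gamma_i^2$, so $\operatorname{diag}(1,Y)\in\ker\mathcal A$. By Markov's inequality for $\sum_j|\gamma_j^2-1|$, we have $\|Y\|_*\le Cm/n\le\alpha$ with the required probability.

(b) Put $\alpha=\log n/(10n)$, and let $G_{22}$ be the lower block of $G$. The matrix $\operatorname{diag}(1,\alpha\operatorname{sign}G_{22})$ lies in the cone and has norm at most $\sqrt2$. Hence $\omega\ge\alpha\,\mathbb E\|G_{22}\|_*/\sqrt2\ge c\sqrt n\log n$.

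Suppose one sample has $\|b_i\|^2\le2n$ and $\gamma_i^2>1+0.3\log n$. Then every nonzero $V=\operatorname{diag}(s,Y)$ in the cone satisfies
$$\mathcal A(V)_i\ge s(\gamma_i^2-1-3\alpha n)>0 .$$
Each sample has this property with probability $n^{-0.15-o(1)}$. So one of $n^{1/4}$ samples has it with probability tending to one. ∎

## Appendix B: Proofs for Section 3

### B.1 Background

We use the following standard facts. In (i) and (ii), $g$ is a standard Gaussian vector, and all functions are locally Lipschitz with polynomially bounded derivatives.

**(i) Second-order Stein formula** [BZ]. For a vector field $v$,
$$\mathbb E(\langle g,v\rangle-\operatorname{div}v)^2\le\mathbb E\|v\|^2+\mathbb E\|Dv\|_F^2 .$$

**(ii) Gaussian concentration** [Pi]. For $q\ge2$,
$$\|h-\mathbb Eh\|_{L^q}\le C\sqrt q\,\big\|\|\nabla h\|\big\|_{L^q}.$$
Also $\operatorname{Var}h\le\mathbb E\|\nabla h\|^2$. If $h\ge0$ is 1-Lipschitz, then $\mathbb P(|h-\|h\|_{L^2}|>1+t)\le2e^{-t^2/2}$.

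**(iii) Brascamp–Lieb and Cramér–Rao.** Under a density proportional to $e^{-U}$ with $\nabla^2U\succeq\lambda I\succ0$, we have $\operatorname{Var}h\le\lambda^{-1}\mathbb E\|\nabla h\|^2$ [BL]. The covariance matrix is at least $(\mathbb E\nabla^2U)^{-1}$.

Let $F(M)=\|\Pi M\|^2=\langle M,\Pi M\rangle=\operatorname{dist}^2(M,\mathcal C^\circ)$, where $\mathcal C^\circ$ is the polar cone. Then $F$ is convex and $\nabla F=2\Pi$ is 2-Lipschitz. The derivative $J=D\Pi$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$. Define
$$B(H)=F(G+H)-F(G)-2\langle\Pi G,H\rangle .$$
With $\Delta=\Pi(G+H)-\Pi G$, smoothness and convexity give
$$\|\Delta\|^2\le B(H)\le2\langle\Delta,H\rangle. \tag{10}$$
Since $\nabla B=2\Delta$, the function $\sqrt B$ is 1-Lipschitz in $H$.

### B.2 Proof of Lemma 3.1

Put $M=G+uW_0$, $\Delta=\Pi M-\Pi G$, $J=J(M)$, $\ell=\operatorname{tr}J$, $R=R(u)$ and $\beta=|u|\sqrt n\le c_0$. Subscripts 1 and 2 on $M$, $\Delta$ and $J$ refer to the blocks $\mathbb S_n$ and $\mathbb R^p$. By (10),
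$$\|\Delta\|^2\le B(uW_0)\le2u^2R. \tag{11}$$
We compare $R$ with a quadratic form $Q$, then $Q$ with $\ell$, and then $\ell$ with $\delta$.

**Step 1: integration by parts in $(a,z)$.** The derivative of $W_0$ with respect to $(a,z)$ is the map
$$L(x,x')=\big((xa^T+ax^T)/\sqrt2,\ x',\ 0\big),\qquad\|L\|_{op}^2\le\nu:=1+2\|a\|^2 .$$
Let $\Lambda=\operatorname{diag}(\frac12I_n,I_p)$, and consider the vector field $v=\Lambda L^*\Delta=(\Delta_1a/\sqrt2,\ \Delta_2)$. Given $(a,z)$, the vector $M$ has a density, so the chain rule holds almost surely:
$$Dv=\operatorname{diag}(\Delta_1/\sqrt2,\,0)+u\Lambda L^*JL .$$
Put $Q=\operatorname{tr}(\Lambda L^*JL)\ge0$. Then
$$\langle(a,z),v\rangle-\operatorname{div}v=u(R-Q).$$
Moreover,
$$\|v\|^2\le\nu\|\Delta\|^2,\qquad \|\Lambda L^*JL\|_F^2\le\nu\operatorname{tr}(L^*JL)\le2\nu Q .$$
Apply (i) given $G$. By (11), Cauchy–Schwarz and $\|\nu\|_{L^2}\le Cn$,
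$$\|R-Q\|_{L^2}^2\le Cn\big(\|R\|_{L^2}+\|Q\|_{L^2}\big). \tag{12}$$

**Step 2: conditioning on $M$.** We have $Q=a^TPa+\operatorname{tr}J_{22}$, where the symmetric matrix $P=P(M)$ is defined by
$$x^TPx=\frac14\sum_{j=1}^n\big\langle e_jx^T+xe_j^T,\ J_{11}(e_jx^T+xe_j^T)\big\rangle .$$
From $0\preceq J\preceq I$ we get $0\preceq P\preceq nI$. Summing over $x=e_1,\dots,e_n$ gives $\operatorname{tr}P=\operatorname{tr}J_{11}\le\ell$. Therefore
$$|Q-\ell|\le|a^TPa-\operatorname{tr}P|+1 .$$

Given $M$, the vector $a$ has density proportional to $e^{-U}$, where
$$U(a)=\tfrac12\|a\|^2-\tfrac u{\sqrt2}a^TM_1a+\tfrac{u^2}4\big(\|a\|^4-2\|a\|^2\big),$$
$$\nabla^2U=I-\sqrt2\,uM_1+u^2\big((\|a\|^2-1)I+2aa^T\big).$$
For small $c_0$, the event $\mathcal G=\{\|M_1\|_{op}\le4\sqrt n\}$ fails with probability at most $Ce^{-cn}$.

On $\mathcal G$ we have $\nabla^2U\succeq(1-7\beta)I$. Since $U$ is even, (iii) gives $\mathbb E[aa^T\mid M]\preceq(1+C\beta)I$. This implies $\mathbb E[\nabla^2U\mid M]\preceq(1+C\beta)I$, so (iii) also gives $\mathbb E[aa^T\mid M]\succeq(1-C\beta)I$. Consequently, on $\mathcal G$,
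$$\big|\mathbb E[a^TPa\mid M]-\operatorname{tr}P\big|\le C\beta\ell,\qquad\operatorname{Var}(a^TPa\mid M)\le C\operatorname{tr}(P^2)\le Cn\ell .$$
Off $\mathcal G$, the bound $|a^TPa-\operatorname{tr}P|\le n\|a\|^2+n^2$ contributes at most $Cn^2e^{-cn}\le C$ in $L^2$. Hence
$$\|Q-\ell\|_{L^2}\le C\Big(\beta\|\ell\|_{L^2}+\sqrt{n\|\ell\|_{L^2}}+1\Big). \tag{13}$$

**Step 3: integration by parts in $G$.** Apply (i), given $W_0$, to the field $G\mapsto\Pi M$. Since $\|J\|_F^2\le\ell$,
$$\mathbb E(\langle G,\Pi M\rangle-\ell)^2\le\mathbb EF(M)+\mathbb E\ell .$$
Let $\xi=\langle\Pi G,W_0\rangle$. It is centered, and $\mathbb E\xi^2\le\delta$. We have
$$F(M)=F(G)+2u\xi+B(uW_0),$$
$$\langle G,\Pi M\rangle=F(M)-u\langle W_0,\Pi M\rangle=F(G)+u\xi+\big(B(uW_0)-u^2R\big).$$
By (11), the last bracket is at most $u^2R$ in absolute value. Also $\operatorname{Var}F(G)\le4\delta$. Therefore
$$\|\ell-\delta\|_{L^2}\le3\sqrt\delta+u^2\|R\|_{L^2}+\big(\delta+2u^2\|R\|_{L^2}+\|\ell\|_{L^2}\big)^{1/2}. \tag{14}$$

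**Step 4: closing the bounds.** Let $x=\|R-\delta\|_{L^2}+\|Q-\delta\|_{L^2}+\|\ell-\delta\|_{L^2}$, which is finite. Each of $R,Q,\ell$ has $L^2$ norm at most $\delta+x$, and $u^2\le\beta$. So (12)–(14) give
$$x\le C\sqrt{n(\delta+x)}+C\beta(\delta+x).$$
For small $c_0$ this implies $x\le C(\sqrt{n\delta}+n+\beta\delta)$. Since $\delta\ge n$, the lemma follows. ∎

### B.3 Proof of Proposition 3.1

Let $\Pi'$ be the projection onto $\mathcal C\cap W^\perp$. Put $Y=\|\Pi G\|^2-\|\Pi'G\|^2$, so that $d=\mathbb E_GY$. The polar of $\mathcal C\cap W^\perp$ is the closure of $\mathcal C^\circ+\mathbb RW$. Thus $\|\Pi'G\|^2=\inf_uF(G+uW)$. Substituting $u=s/\sqrt\delta$ gives
$$Y=-\inf_{s}\big(2s\zeta+D(s)\big),\qquad\zeta=\frac{\langle\Pi G,W\rangle}{\sqrt\delta},\qquad D(s)=B\big(sW/\sqrt\delta\big). \tag{15}$$
By (6), $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le C$. Throughout, $1\le S\le S_0:=c_1/\epsilon$, where $c_1\le c_0$ is a small constant. We take $C_1$ large enough that $S_0\ge2$.

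**Step 1: $D(s)$ is close to $s^2$.** Let $D_0(s)=B(sW_0/\sqrt\delta)$. Then $D_0'(s)=2sR(s/\sqrt\delta)/\delta$. Lemma 3.1 gives
$$\|D_0'(s)-2s\|_{L^2}\le C\epsilon|s|(1+|s|).$$
Integrating, we obtain
$$\Big\|\sup_{|s|\le S}|D_0(s)-s^2|\Big\|_{L^2}\le C\epsilon S^3. \tag{16}$$
Since $\sqrt B$ is 1-Lipschitz,
$$\big|\sqrt{D(s)}-\sqrt{D_0(s)}\big|\le|s\eta|/\sqrt\delta\le\epsilon|s\eta|. \tag{17}$$
By (16), $\sup_{|s|\le S}\sqrt{D_0(s)}$ has $L^4$ norm at most $CS$. With (17) and Hölder's inequality, this gives
$$\|Z_S\|_{L^2}\le C\epsilon S^3,\qquad Z_S:=\sup_{|s|\le S}|D(s)-s^2|. \tag{18}$$

**Step 2: exponential tails.** Fix $s=\pm S$, $u=s/\sqrt\delta$ and $h=\sqrt{D_0(s)}$. Given $G$, the gradient of $h$ in $(a,z)$ has norm at most $|u|\sqrt\nu$. By (ii), conditionally on $G$,
$$\|h-\mathbb E_{a,z}h\|_{L^q}\le C|u|\sqrt n\,q\le Cq\qquad(q\ge2).$$
Next, since $\mathbb EW_0=0$,
$$\Psi(G):=\mathbb E_{a,z}h^2=\mathbb E_{a,z}F(G+uW_0)-F(G).$$
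The case $q=2$ gives $|\sqrt\Psi-\mathbb E_{a,z}h|\le C$. By (10),
$$\|\nabla\Psi\|=2\|\mathbb E_{a,z}\Delta\|\le2\sqrt\Psi ,$$
so $\sqrt\Psi$ is 1-Lipschitz in $G$. Together with (ii) and (17), these bounds show that
$$\big\|\sqrt{D(s)}-\sqrt{\mathbb ED_0(s)}\big\|_{\psi_1}\le C .$$
For small $c_1$, (16) gives $\mathbb ED_0(s)\ge0.81S^2$. Hence $\mathbb P(D(s)<S^2/2)\le2e^{-cS}$. By (6) and $S\le\delta$, we also have
$$\mathbb P(|\zeta|>S/4)\le\mathbb P(\|\Pi G\|>2\sqrt\delta)+2e^{-cS}\le3e^{-cS}.$$
So the event
$$\mathcal E_S=\{|\zeta|\le S/4,\ D(S)\ge S^2/2,\ D(-S)\ge S^2/2\}$$
fails with probability at most $Ce^{-cS}$.

On $\mathcal E_S$, the convex function in (15) vanishes at $0$ and is nonnegative at $\pm S$. Its infimum is therefore attained in $[-S,S]$, as is that of $2s\zeta+s^2$. Since $D\ge0$, it follows that
$$Y\le S^2/2\quad\text{and}\quad|Y-\zeta^2|\le Z_S\qquad\text{on }\mathcal E_S. \tag{19}$$

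Put $\bar Y=\min(Y,\epsilon^{-2})$. Partition the probability space according to the first $S\in\{1,2,4,\dots\}$ with $S\le S_0$ for which $\mathcal E_S$ occurs, if there is one. By (18), (19) and Cauchy–Schwarz,
$$\mathbb E|\bar Y-\zeta^2|\le C\epsilon\sum_SS^3e^{-cS}+C\epsilon^{-2}e^{-c/\epsilon}\le C\epsilon. \tag{20}$$

**Step 3: from $Y$ to $d$.** Since $\Pi'G\in\mathcal C$, the projection inequality gives
$$Y=\|G-\Pi'G\|^2-\|G-\Pi G\|^2\ge\|\Pi G-\Pi'G\|^2 .$$
Also $\nabla_GY=2(\Pi G-\Pi'G)$. So for each fixed $W$, the function $\sqrt Y$ is 1-Lipschitz in $G$, and
$$\mathbb P_G\big(|\sqrt Y-\sqrt d|>1+t\big)\le2e^{-t^2/2}. \tag{21}$$
Taking $t=2$ and using (19),
$$\mathbb P(\sqrt d>S+3)\le2\,\mathbb P(\sqrt Y>S)\le Ce^{-cS}\qquad(1\le S\le S_0).$$
After adjusting constants, this is the claimed tail bound.

It remains to compare $\bar d$ with $\mathbb E_G\bar Y$. If $\sqrt d\le1/(2\epsilon)$, then (21) gives
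$$|\bar d-\mathbb E_G\bar Y|=\mathbb E_G(Y-\epsilon^{-2})_+\le Ce^{-c/\epsilon}.$$
The opposite event has probability at most $Ce^{-c/\epsilon}$, and on it the difference is at most $\epsilon^{-2}$. Hence $|\mathbb E\bar d-\mathbb E\bar Y|\le C\epsilon$. Combining this with (20) and $\mathbb E\zeta^2=1$ gives $|\mathbb E\bar d-1|\le C\epsilon$. ∎
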